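# A Short Proof of the Error Bounds for the Two-Stage Lasso with Many Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the $l_2$-error bounds of Zhu (2013, Theorems 3.2 and 3.3) for two-stage least squares with $l_1$-regularization. Earlier proofs show that the fitted regressors inherit a restricted eigenvalue condition. I show that this step can be omitted. The prescribed tuning parameter is already large enough to replace the Gram matrix of the fitted regressors by its population counterpart in the first-order condition, and only entrywise deviation bounds are then needed. The same condition yields Zhu's selection theorems without a sample incoherence condition or a primal-dual witness. The original statements rely on a convention about the tuning parameter, which I make explicit and show cannot be dropped.

## 1 Introduction

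The aim of this paper is to simplify the theory of the two-stage Lasso. The model consists of a main equation

$$y_i=\mathbf x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

whose $p$ regressors may all be correlated with $\epsilon_i$, and first-stage equations

$$x_{ij}=\mathbf z_{ij}^T\pi_j^*+\eta_{ij},\qquad j=1,\dots,p,\tag{2}$$

with instruments $\mathbf z_{ij}\in\mathbb R^{d_j}$. Both $p$ and $d=\max_j d_j$ may be far larger than $n$.

**Assumption 1.1.** The observations are i.i.d., and $\mathbb E(\mathbf z_{ij}\epsilon_i)=\mathbb E(\mathbf z_{ij}\eta_{ij'})=\mathbf 0$ for all $j,j'$.

Zhu (2013) studies the Lasso of $y$ on the fitted values $\hat X$ from (2). Much of that analysis goes into verifying a restricted eigenvalue (RE) condition for $\hat X$, whose rows are dependent. This is done twice, the second time by covering a product of $p+1$ sets of sparse vectors. Selection further requires a mutual incoherence condition for $\hat X$ and the primal-dual witness of Wainwright (2009). The published version (Zhu, 2018) adds a practical tuning rule. Lin, Feng, and Li (2015) transfer the RE and incoherence conditions to $\hat X$ by perturbation, starting from assumptions on the noiseless sample design. Gold, Lederer, and Tao (2020) verify a compatibility condition for $\hat X$. These are the closest proofs I know, and each needs a sample size restriction to make the transfer.

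The proof below establishes no RE or incoherence condition for $\hat X$. The Lasso error $v$ satisfies the crude bound $|v|_1\le4|\beta^*|_1$. Changing the Gram matrix in the first-order condition therefore costs at most $4|\beta^*|_1$ times the largest change in an entry. First-stage error already puts a term of this order into the score, so the tuning parameter absorbs the cost.

This device comes from work on other estimators. Rosenbaum and Tsybakov (2010, Theorem 3) use the $l_1$-norm of the parameter to pay for an error in the design. Cai, Liu, and Luo (2011) do so for precision matrices, and Belloni, Chernozhukov, Chetverikov, Hansen, and Kato (2018) for regularized GMM. The crude bound itself is familiar from slow rates for the Lasso (Bühlmann and van de Geer, 2011). My contribution is to observe that the device loses nothing for the two-stage Lasso, and that it also gives support recovery.

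Section 2 fixes notation and states the two textbook facts used. Section 3 presents the results, Section 4 gives an example concerning the tuning convention, and Section 5 concludes. The proofs are in Section 6.

## 2 Background, notation and definitions

**Notation.** I write $|v|_q$ for the $l_q$-norm of a vector and $J(v)$ for its support. For a matrix, $|A|_\infty$ is the largest absolute entry, $\|A\|_2$ the spectral norm, and $\|A\|_\infty$ the largest absolute row sum. The symbols $\precsim$ and $\asymp$ hide universal constants. Throughout, $p\ge3$, $L=\log\max(d,p)$, and $K=J(\beta^*)$.

Let $T_m$ be the convex hull of the unit vectors with at most $m$ non-zero entries, in the dimension given by the context. Thus $T_1$ is the unit $l_1$-ball, and $|u|_2\le1$ and $|u|_1\le\sqrt m$ on $T_m$.

**Definition 1.** A positive semidefinite $p\times p$ matrix $A$ satisfies RE$(\delta)$, where $\delta>0$, if $v^TAv\ge\delta|v|_2^2$ whenever $|v_{K^c}|_1\le3|v_K|_1$.

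**Definition 2.** A zero-mean variable $U$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{tU}\le e^{\sigma^2t^2/2}$ for all real $t$. A random vector is $\sigma$-sub-Gaussian if its inner product with every unit vector is.

Such a variable has variance at most $\sigma^2$, and $\mathbb P(U>\sigma t)\le e^{-t^2/2}$ for $t>0$. By Hölder's inequality, the parameters $\sigma$ add under arbitrary sums. Their squares add under independent sums. The following facts are in Vershynin (2018, Sections 2.7–2.8, 4.2, and 4.4).

**Fact 1** (Bernstein's inequality). There is a universal $c_0$ with the following property. If $(U_i,V_i)$ are i.i.d. pairs whose components are $\sigma_U$- and $\sigma_V$-sub-Gaussian, and $0<q\le n$, then

$$\mathbb P\left(\Big|\frac1n\sum_{i=1}^nU_iV_i-\mathbb EU_1V_1\Big|>c_0\sigma_U\sigma_V\sqrt{\frac qn}\right)\le2e^{-4q}.$$

**Fact 2** (Nets). The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. For any matrix $A$, we have $\|A\|_2\le2\max w^TAu$, where $w$ and $u$ range over such nets.

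## 3 High-dimensional 2SLS estimation

Let $Z_j$ have rows $\mathbf z_{ij}^T$. Given first-stage estimates $\hat\pi_j$, let $\hat X$ and $X^*$ have columns $Z_j\hat\pi_j$ and $Z_j\pi_j^*$. For $\lambda_n>0$, the estimator is any

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac1{2n}|y-\hat X\beta|_2^2+\lambda_n|\beta|_1.\tag{3}$$

**Assumption 3.1.** For integers $k_1\ge1$ and $1\le k_2\le p$, we have $\max_j|J(\pi_j^*)|\le k_1$ and $|K|\le k_2$.

Put

$$v=\hat\beta-\beta^*,\qquad\hat\Gamma=\tfrac1n\hat X^T\hat X,\qquad g=\tfrac1n\hat X^T(y-\hat X\beta^*).$$

All the results rest on one deterministic lemma, in which the matrix $A$ may be chosen freely.

**Lemma 3.1** (Replacing the Gram matrix). *Let $A$ be positive semidefinite and set*

$$N(A)=|g|_\infty+4|\beta^*|_1|\hat\Gamma-A|_\infty .$$

*If $\lambda_n\ge2N(A)$, then for every solution of (3) there is a subgradient $\zeta$ of $|\cdot|_1$ at $\hat\beta$ such that*

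$$|Av+\lambda_n\zeta|_\infty\le N(A).\tag{4}$$

*If $A$ also satisfies RE$(\delta)$, then $|v|_2\le3\sqrt{k_2}\,\lambda_n/(2\delta)$.*

Section 6.1 contains the proof.

### 3.1 Estimation consistency

**Assumption 3.2.** The errors $\epsilon_i$ and $\eta_{ij}$ and the vectors $\mathbf z_{ij}$ are $\sigma_\epsilon$-, $\sigma_\eta$-, and $\sigma_Z$-sub-Gaussian, respectively. Write $\mu_Z=\min_j\lambda_{\min}(\operatorname{cov}\mathbf z_{1j})$.

**Assumption 3.3.** The rows of $X^*$ are $\sigma_X$-sub-Gaussian with covariance $\Sigma$. Write $\mu=\lambda_{\min}(\Sigma)$.

**Assumption 3.4.** One of the following holds with probability at least $1-\alpha$, where $R=c\sigma_\eta r_n/\mu_Z$ for a universal constant $c$.

- (a) $|\hat\pi_j-\pi_j^*|_1\le R$ for all $j$. In this case $r_n=k_1\sqrt{L/n}$ and $m=1$.
- (b) $|\hat\pi_j-\pi_j^*|_2\le R$ and $J(\hat\pi_j)=J(\pi_j^*)$ for all $j$. In this case $r_n=\sqrt{k_1L/n}$ and $m=k_1$.

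**Assumption 3.5.** The quantities $\sigma_\epsilon,\sigma_\eta,\sigma_Z,\sigma_X,1/\mu_Z$, and $|\beta^*|_\infty$ are bounded. The letter $b$ denotes a sufficiently large constant depending only on these bounds.

**Remarks.** Case (a) is Zhu's Assumption 3.5a. Case (b) is Zhu's Assumptions 3.5b and 3.6, in the exact-support form adopted there. In both, Zhu takes $\alpha=c_1\max(d,p,n)^{-c_2}$. I use only their common consequence

$$\hat\pi_j-\pi_j^*\in R\,T_m\quad\text{for all }j.\tag{5}$$

Assumption 3.5 lists quantities that Zhu treats as constants in the proofs and in the choice of $\lambda_n$. Zhu's additional Assumption 3.4 is not needed. When it holds, its parameter $\sigma_W$ may replace $\sigma_Z$, which I use only in $m$-sparse directions.

Define

$$\rho_m=\max_{j,j'}\ \sup_{u\in T_m}\big|\operatorname{cov}(x^*_{1j'},\mathbf z_{1j}^Tu)\big|\le\sigma_X\sigma_Z,$$

so that $\rho_1=\max_{j,j'}|\operatorname{cov}(x^*_{1j'},\mathbf z_{1j})|_\infty$. Also define the noise level

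$$\Lambda(\rho)=\max\left\{\frac{\sigma_\eta\rho|\beta^*|_1}{\mu_Z}\,r_n,\ \ \sigma_X\max(\sigma_\eta|\beta^*|_1,\sigma_\epsilon)\sqrt{\frac{\log p}n}\right\}.$$

Zhu's theorems prescribe $\lambda_n\asymp k_2r_n$. In the proofs this stands for

$$\lambda_n\asymp\Lambda(\rho_1)\asymp k_2r_n,\tag{6}$$

with a sufficiently large multiplier in $\lambda_n$ (see the end of Section 6.2 and Lemmas 6.7 and 6.13 of that paper). I read the prescription in the same way. Section 4 shows that the stated bounds can fail without this convention.

**Theorem 3.2** (Upper bound on the $l_2$-error). *Suppose Assumptions 1.1 and 3.1–3.5 hold, $\mu>0$, $r_n\le1$, and $\lambda_n\ge bk_2r_n$. With probability at least $1-\alpha-9/p$, every solution of (3) satisfies*

$$|\hat\beta-\beta^*|_2\le\frac{3\sqrt{k_2}\,\lambda_n}{2\mu}.\tag{7}$$

*In particular, under (6),*

$$|\hat\beta-\beta^*|_2\precsim\max\left\{\varphi_1\sqrt{k_2}\,r_n,\ \varphi_2\sqrt{\frac{k_2\log p}n}\right\},\tag{8}$$

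*where*

$$\varphi_1=\frac{\sigma_\eta\rho_1|\beta^*|_1}{\mu_Z\mu},\qquad\varphi_2=\frac{\sigma_X\max(\sigma_\eta|\beta^*|_1,\sigma_\epsilon)}{\mu}.$$

Section 6.2 contains the proof. Cases (a) and (b) are Theorems 3.2 and 3.3 of Zhu (2013). Each of those assumes $r_n=o(1)$ and a second scaling condition involving $k_2$, which is not needed here. In their regime $p\ge n$, the failure probability $\alpha+9/p$ is within the stated $c_1\exp(-c_2\log\max(\min(p,d),n))$. Their consistency claims follow from (7) when $\lambda_n$ is of order $k_2r_n$, $\mu$ is bounded away from zero, and $k_2^{3/2}r_n=o(1)$.

The noise level can be much smaller than $k_2r_n$, for instance when $\sigma_\eta=0$. For completeness, the next result covers tuning at that smaller level. It is not used for Theorem 3.2.

**Theorem 3.3** (Smaller tuning parameters). *There are universal constants $c',C>0$ with the following property. Suppose Assumptions 1.1 and 3.1–3.5 hold, $r_n\le1$, $k_2\log p/n\le c'\mu^2/\sigma_X^4$, and*

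$$\lambda_n\ge C\Lambda(\rho_m)+bRr_n(1+|\beta^*|_1).\tag{9}$$

*Then $|\hat\beta-\beta^*|_2\le3\sqrt{k_2}\,\lambda_n/\mu$ with probability at least $1-\alpha-10/p$.*

Section 6.3 contains the proof. The sample size condition follows from Zhu's scaling conditions, whose $O(1)$ constants are taken to be small in the proofs.

If $r_n=o(1)$ while $\rho_m$ and $|\beta^*|_1$ stay away from zero, the last term of (9) is eventually at most $\Lambda(\rho_m)$. A large universal multiple of $\Lambda(\rho_m)$ is then admissible, and it gives (8) with $\rho_m$ in place of $\rho_1$. In case (a) this changes nothing. In case (b) the change is necessary, as Section 4 shows.

### 3.2 Variable-selection consistency

**Assumption 3.6.** We have $\lambda_{\min}(\Sigma_{KK})\ge C_{\min}>0$, and $\|\Sigma_{K^cK}\Sigma_{KK}^{-1}\|_\infty\le1-\phi$ for some $\phi\in(0,1]$.

**Theorem 3.4** (Selection consistency). *Suppose Assumptions 1.1 and 3.1–3.6 hold, $r_n\le1$, and $\lambda_n\ge bk_2r_n/\phi$. With probability at least $1-\alpha-9/p$:*

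- *(a) the solution of (3) is unique, provided $bk_2r_n<C_{\min}$;*
- *(b) every solution has $J(\hat\beta)\subseteq K$;*
- *(c) $|\hat\beta-\beta^*|_\infty\le B:=3\sqrt{k_2}\,\lambda_n/(2C_{\min})$;*
- *(d) if $\min_{j\in K}|\beta_j^*|>B$, then $J(\hat\beta)=K$.*

Section 6.4 contains the proof. Under (6), $B$ has the order of the right side of (8) with $C_{\min}$ in place of $\mu$. This gives Theorems 3.7 and 3.8 of Zhu (2013), both of which assume $k_2r_n=o(1)$. Their other scaling conditions, including $k_2^3\log p/n=O(1)$, are not needed.

## 4 An example

This section shows that the qualifications in Section 3.1 belong to the statements and not to the method of proof.

Let $p=d_j=n$. Let all instruments and all $\eta_{ij}$ be independent standard normal variables, and put $\epsilon_i=\eta_{i1}$. Take $\beta^*=(1,0,\dots,0)^T$ and $k_2=1$. Give each $\pi_j^*$ exactly $k_1$ non-zero entries, all equal to $k_1^{-1/2}$, where $k_1\to\infty$ and $k_1^2\log n/n\to0$. Finally, set

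$$\hat\pi_j=(1+r)\pi_j^*,\qquad r=\sqrt{k_1\log n/n}.$$

The assumptions and scaling conditions of both of Zhu's estimation theorems hold. We have $\Sigma=I$, $\rho_1=k_1^{-1/2}$, and $\rho_{k_1}=1$.

If $\hat\beta_1\le0$, then $|v|_2\ge1$. Otherwise, writing $\mathbf x_1^*$ for the first column of $X^*$, the first-order condition for $\hat\beta_1$ reads

$$\frac{\lambda_n}{1+r}+r\,\frac{|\mathbf x_1^*|_2^2}n=\frac{2\mathbf x_1^{*T}\epsilon}n-(1+r)\frac{\mathbf x_1^{*T}X^*v}n .$$

Here $|\mathbf x_1^*|_2^2/n\to1$ in probability and $\mathbf x_1^{*T}\epsilon/n=o_p(r)$. By Fact 2, $\|X^*\|_2\le8\sqrt n$ with probability at least $1-81^ne^{-8n}$. Hence, with probability tending to one,

$$\min(1,\lambda_n+r)\precsim|v|_2\qquad\text{for every }\lambda_n>0 .$$

The right side of (8) equals $r_n/\sqrt{k_1}$ in both cases. So the prescription $\lambda_n\asymp k_2r_n$ does not imply (8) without the convention (6).

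In case (b), no choice of $\lambda_n$ gives (8) in this example, so Theorem 3.3 must use $\rho_{k_1}$. The discrepancy comes from the identity $\rho_{k_1}=\rho_1$ in the proof of Zhu's Lemma 6.4, which does not hold in general.

## 5 Conclusion and extensions

At the prescribed tuning level, the two-stage Lasso satisfies the first-order condition of a population Lasso up to a small error in each coordinate. Estimation and selection then follow from properties of $\Sigma$. Two extensions need no new argument.

***First stages that do not recover the support.*** Suppose the $l_1$-bound of case (a) and the $l_2$-bound of case (b) both hold, with no information on supports. By (14) below, $\hat\pi_j-\pi_j^*\in2R\,T_{k_1}$, with $R$ as in case (b). All conclusions for case (b) therefore remain valid. Zhu (2013, Section 5) anticipated such an improvement, and Lin, Feng, and Li (2015) obtain a rate of this kind under their conditions.

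***Other first-stage rates.*** Lemma 6.1 holds for any $R$ and $m$ with $mL\le n$. Combined with Lemma 3.1, it gives an explicit bound for any first stage satisfying (5), without Assumption 3.5.

## 6 Appendix: Proofs

I write $\lambda=\lambda_n$ and $\Gamma^*=X^{*T}X^*/n$.

### 6.1 Lemma 3.1

**Proof.** The first-order condition for (3) is $\hat\Gamma v+\lambda\zeta=g$, where $|\zeta|_\infty\le1$ and $\zeta_j\hat\beta_j=|\hat\beta_j|$ for all $j$. Hence

$$\zeta^Tv\ge|\hat\beta|_1-|\beta^*|_1\ge\max\big\{|v|_1-2|\beta^*|_1,\ |v_{K^c}|_1-|v_K|_1\big\}.$$

Multiply the first-order condition by $v$ and use the first lower bound:

$$0\le v^T\hat\Gamma v\le\tfrac\lambda2|v|_1-\lambda\big(|v|_1-2|\beta^*|_1\big).$$

Thus $|v|_1\le4|\beta^*|_1$. Since $Av+\lambda\zeta=g-(\hat\Gamma-A)v$, this proves (4).

Now multiply $Av+\lambda\zeta$ by $v$ and use the second lower bound:

$$0\le v^TAv\le\tfrac\lambda2\big(3|v_K|_1-|v_{K^c}|_1\big)\le\tfrac32\lambda\sqrt{k_2}\,|v|_2.\tag{10}$$

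In particular $|v_{K^c}|_1\le3|v_K|_1$, so RE$(\delta)$ gives $\delta|v|_2^2\le\frac32\lambda\sqrt{k_2}|v|_2$. $\square$

### 6.2 Theorem 3.2

Set

$$\sigma_\xi=\sigma_\epsilon+\sigma_\eta|\beta^*|_1,\qquad s=c_0\sqrt{\frac{\log p}n},\qquad t=c_0\sqrt{\frac{mL}n},\qquad a=R\big(\rho_m+\sigma_X\sigma_Zt+64\sigma_Z^2R\big).$$

**Lemma 6.1** (Entrywise bounds). *Suppose Assumptions 1.1, 3.2, and 3.3 hold, $mL\le n$, and (5) holds with probability at least $1-\alpha$. Then, with probability at least $1-\alpha-9/p$,*

$$|\Gamma^*-\Sigma|_\infty\le\sigma_X^2s,\qquad|\hat\Gamma-\Gamma^*|_\infty\le2a,\qquad|g|_\infty\le a|\beta^*|_1+\sigma_\xi(\sigma_Xs+\sigma_ZRt).$$

**Proof.** Let $\xi=y-X^*\beta^*$. Its entries $\xi_i=\epsilon_i+\sum_j\eta_{ij}\beta_j^*$ are $\sigma_\xi$-sub-Gaussian and uncorrelated with every $\mathbf z_{ij}$, hence with every $x_{ij}^*$.

Apply Fact 1 with $q=\log p$ to the at most $2p^2$ pairs $(x^*_{ij},x^*_{ij'})$ and $(x^*_{ij},\xi_i)$. Apply it with $q=L$ to the at most $2p^2d$ pairs $(z_{ijl},x^*_{ij'})$ and $(z_{ijl},\xi_i)$. All these deviation bounds hold outside an event of probability $8/p$. The first family gives

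$$|\Gamma^*-\Sigma|_\infty\le\sigma_X^2s,\qquad|X^{*T}\xi/n|_\infty\le\sigma_X\sigma_\xi s.$$

Let $D=\hat X-X^*$. On the event (5), its $j$th column is $RZ_ju_j$ for some $u_j\in T_m$. Since $|u_j|_1\le\sqrt m$, the second family and the definition of $\rho_m$ give

$$|X^{*T}D/n|_\infty\le R(\rho_m+\sigma_X\sigma_Zt),\qquad|D^T\xi/n|_\infty\le R\sigma_Z\sigma_\xi t.\tag{11}$$

It remains to bound the column lengths of $D$. Let $W$ consist of $\min(m,d_j)$ columns of some $Z_j$. For fixed unit vectors $w$ and $u$, the variable $w^TWu$ is $\sigma_Z$-sub-Gaussian, because the rows of $W$ are independent. It therefore exceeds $4\sigma_Z\sqrt n$ with probability at most $e^{-8n}$. By Fact 2, all such $W$ satisfy $\|W\|_2\le8\sigma_Z\sqrt n$ outside an event of probability

$$p\,d^m\,9^{n+m}e^{-8n}\le e^{2n}81^ne^{-8n}\le e^{-n}\le1/p.$$

By convexity, $|Z_ju|_2\le8\sigma_Z\sqrt n$ on $T_m$. The Cauchy–Schwarz inequality then gives

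$$|D^TD/n|_\infty\le64\sigma_Z^2R^2.\tag{12}$$

By (11) and (12), both $|X^{*T}D/n|_\infty$ and $|\hat X^TD/n|_\infty$ are at most $a$. The lemma follows from the identities

$$n(\hat\Gamma-\Gamma^*)=\hat X^TD+D^TX^*,\qquad ng=X^{*T}\xi+D^T\xi-\hat X^TD\beta^*.\qquad\square$$

**Proof of Theorem 3.2.** In both cases $mL/n\le r_n^2\le1$, so Lemma 6.1 applies. By Assumption 3.5, each of $s,t,R,a$ is at most a constant times $r_n$, and $|\beta^*|_1$ and $\sigma_\xi$ are at most a constant times $k_2$. Therefore, for $b$ large enough,

$$2N(\Sigma)\le bk_2r_n,\qquad|\hat\Gamma-\Sigma|_\infty\le br_n.\tag{13}$$

The matrix $\Sigma$ satisfies RE$(\mu)$ by the definition of $\mu$, so Lemma 3.1 with $A=\Sigma$ gives (7). The right side of (8) equals $\sqrt{k_2}\,\Lambda(\rho_1)/\mu$, so (8) follows under (6). $\square$

### 6.3 Theorem 3.3

**Proof.** This time take $A=\Gamma^*$. By Lemma 6.1,

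$$N(\Gamma^*)\le\big[9R\rho_m|\beta^*|_1+\sigma_X\sigma_\xi s\big]+R\sigma_Z\big[9|\beta^*|_1(\sigma_Xt+64\sigma_ZR)+\sigma_\xi t\big].$$

The first bracket is $\precsim\Lambda(\rho_m)$. The second is at most a constant times $r_n(1+|\beta^*|_1)$. So (9) gives $\lambda\ge2N(\Gamma^*)$.

It remains to show that $\Gamma^*$ satisfies RE$(\mu/2)$. Since $X^*$ has i.i.d. rows, this is the classical result for the ordinary Lasso (Loh and Wainwright, 2012; Rudelson and Zhou, 2013). I include the standard argument.

For every vector $u$ and integer $k\ge1$,

$$u\in\big(|u|_2+|u|_1/\sqrt k\big)\,T_k\tag{14}$$

(cf. Plan and Vershynin, 2013). To see this, sort the entries by decreasing magnitude and cut them into blocks $u^{(1)},u^{(2)},\dots$ of length $k$. Then $|u^{(i+1)}|_2\le|u^{(i)}|_1/\sqrt k$, so $\sum_i|u^{(i)}|_2\le|u|_2+|u|_1/\sqrt k$.

Let $q=k_2\log(9p)$. Since $\mu\le\sigma_X^2$, we have $q\le n$ when $c'$ is small. Take a $1/4$-net of the unit sphere on each support of size $k_2$, which gives at most $e^q$ points in all. Apply Fact 1 to the entries of $X^*u$ and $X^*u'$ for each pair of net points. By Fact 2 and bilinearity, outside an event of probability $2e^{-2q}\le1/p$,

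$$|u^T(\Gamma^*-\Sigma)u'|\le2c_0\sigma_X^2\sqrt{q/n}\qquad\text{for all }u,u'\in T_{k_2}.$$

If $|u_{K^c}|_1\le3|u_K|_1$, then $|u|_1\le4\sqrt{k_2}|u|_2$, so $u\in5|u|_2T_{k_2}$ by (14). For small $c'$ it follows that

$$u^T\Gamma^*u\ge\big(\mu-50c_0\sigma_X^2\sqrt{q/n}\big)|u|_2^2\ge\tfrac\mu2|u|_2^2 .$$

Lemma 3.1 completes the proof. $\square$

### 6.4 Theorem 3.4

**Proof.** Work on the event of Lemma 6.1. The derivation of (13) did not use $\mu>0$, so $N(\Sigma)\le\phi\lambda/2$, and (4) and (10) hold with $A=\Sigma$. I test (4) against a projection residual, in the spirit of the treatment of the irrepresentable condition by van de Geer and Bühlmann (2009).

Let $h=|v_{K^c}|_1$ and define $u$ by

$$u_{K^c}=v_{K^c},\qquad u_K=-\Sigma_{KK}^{-1}\Sigma_{KK^c}v_{K^c}.$$

Then $(\Sigma u)_K=0$ and $v-u$ is supported on $K$, so $u^T\Sigma v=u^T\Sigma u\ge0$. Assumption 3.6 gives $|u_K|_1\le(1-\phi)h$. Since $v_{K^c}=\hat\beta_{K^c}$, we also have $u^T\zeta\ge h-|u_K|_1\ge\phi h$. By (4),

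$$0\le u^T\Sigma v\le N(\Sigma)|u|_1-\lambda u^T\zeta\le\tfrac{\phi\lambda}2(2-\phi)h-\lambda\phi h=-\tfrac12\phi^2\lambda h.$$

Thus $h=0$, which is (b).

Now $v^T\Sigma v\ge C_{\min}|v|_2^2$, so (10) gives $|v|_\infty\le|v|_2\le B$. This proves (c) and hence (d).

Finally, under the proviso in (a), (13) gives

$$\lambda_{\min}(\hat\Gamma_{KK})\ge C_{\min}-k_2|\hat\Gamma-\Sigma|_\infty>0.$$

The objective in (3) is then strictly convex on vectors supported on $K$. By (b), every solution is such a vector, so the solution is unique. $\square$

## References

Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen, and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Bühlmann, P., and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106. arXiv:1102.2233.

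Gold, D., J. Lederer, and J. Tao (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217. arXiv:1708.05499.

Lin, W., R. Feng, and H. Li (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110. arXiv:1304.7829.

Loh, P., and M. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40.

Plan, Y., and R. Vershynin (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66.

Rosenbaum, M., and A. Tsybakov (2010). Sparse recovery under matrix uncertainty. *Annals of Statistics* 38. arXiv:0812.2818.

Rudelson, M., and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory* 59. arXiv:1106.1151.

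van de Geer, S., and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3. arXiv:0910.0722.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202.
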